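\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{A short proof of consistency for a seasonal\\ hidden Markov model of rainfall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daily rainfall can be simulated by a hidden Markov model whose emission laws are mixtures of exponential distributions with a periodic scale. Touron (2017) introduced this model and a strong consistency theorem for its maximum likelihood estimator. His proof combines a spectral algorithm with a general theorem that rests on the forgetting of the filter. We give a short, self-contained proof under the same assumptions. Identifiability follows from one matrix identity. For consistency, we bound the probability that the estimator falls in a given set by a Hellinger-type affinity. This affinity is submultiplicative, so it decays geometrically as soon as it is smaller than $1$ for a single whole number of years, and Chebyshev's inequality provides such a number. No limit of the log-likelihood is needed. We also give a sharp lower bound on the period that ensures that the labels of the states cannot change from one day to the next.
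\end{abstract}

\section{Introduction}

\subsection{Context and motivation}

A rainfall generator is fitted to one long record and then used to produce many synthetic ones. A basic requirement is that the fitted parameter approaches the true one as the record grows. In the generator of \citet{touron2017}, a hidden Markov chain selects a weather type each day, and the amount of rain is drawn from a law that depends on this type and on the season. The main theorem of that paper states that the maximum likelihood estimator (MLE) is strongly consistent. It was extended to other seasonal models, by the same method, in \citet{touron2018}. Such a theorem has two parts: the law of the observations must determine the parameter, and the likelihood must detect that law.

\subsection{Identifying hidden Markov models}

A stationary hidden Markov model (HMM) with an invertible transition matrix and linearly independent emission laws is determined, up to the labels of its states, by the law of three consecutive observations \citep{gassiat2016}. One way to see this is Kruskal's theorem on three-way arrays, as in \citet{allman2009}. Another is to reconstruct the parameters with the spectral algorithm of \citet{hsu2012}. Touron takes the second way, which involves projections on increasing subspaces of $L^2$, two singular value decompositions and a simultaneous diagonalization.

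\subsection{Proving consistency}

The likelihood of an HMM is not a product of independent terms, so the argument of \citet{wald1949} does not apply directly. Several remedies are available.
\begin{itemize}
\item One can prove that the filter forgets its starting point, define the log-density of an observation given the infinite past, apply the ergodic theorem to it, and then locate the maxima of the limit \citep{baum1966,douc2004}. This is the content of Theorem 13.14 in \citet{douc2014}. Touron applies that theorem to an auxiliary HMM in which one observation is a whole year of data.
\item One can obtain the limit of the log-likelihood from Kingman's subadditive ergodic theorem \citep{leroux1992}. The limit must then be represented explicitly in order to locate its maxima.
\item \citet{douc2011} avoid this representation. They combine a submultiplicative version of the likelihood with Birkhoff's theorem, the generalized Shannon--McMillan--Breiman theorem, an entropy inequality, and tests whose error is shown to be exponentially small by a concentration inequality. Theirs is the work closest to ours.
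\item Finally, one can take the square root of the likelihood instead of its logarithm, and integrate. This is classical for independent observations \citep[Chapter I]{ibragimov1981}, and it is the route followed here.
\end{itemize}

\subsection{Our contribution}

We prove Touron's theorem without using any result on hidden Markov models. The probabilistic tools are the convergence of the powers of a positive stochastic matrix, the Chebyshev and Cauchy--Schwarz inequalities, dominated convergence and the Borel--Cantelli lemma. Filters, ergodic theorems, entropy rates, concentration inequalities and the auxiliary HMM all disappear.

Several ingredients are borrowed. The finite cover of the parameter space is Wald's. Submultiplicative likelihoods appear in \citet{leroux1992} and \citet{douc2011}. The latter paper also separates two laws by an empirical frequency, and changes the initial distribution by absolute continuity (see also \citealp{douc2016}). For two fixed laws, submultiplicativity of the affinity is used in hypothesis testing by \citet{hiai2007}. The point of the present note is that this property survives a supremum over the parameter, and can then replace the whole asymptotic analysis of the log-likelihood. Our identifiability lemma is essentially Theorem 1 of \citet{touron2018}. Its proof keeps only the uniqueness part of the simultaneous diagonalization argument, which goes back to Jennrich \citep{harshman1970}, and compares two models through a change of basis in the spirit of \citet{gilbert1959}.

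Section \ref{model} contains the model, the theorem and its complete proof. Section \ref{appli} specializes the result to the rainfall generator and shows by an example that our description of the limit is sharp. Section \ref{concl} concludes.

\section{Model}\label{model}

\subsection{Model description}

Fix integers $K,d,T\geq 1$ and $M\geq 2$. Put $\X=\{1,\dots,K\}$ and $\Y=[0,\infty)$, and let $\mu$ be the sum of the Dirac mass $\delta_0$ and the Lebesgue measure on $\Y$. The hidden process $(X_t)_{t\geq1}$ is a Markov chain on $\X$ with transition matrix $\Q$ and initial distribution $\xi$. Given this chain, the observations $(Y_t)_{t\geq1}$ are independent, and when $X_t=k$ the law of $Y_t$ is
$$\nu_{k,t}=p_{k1}\delta_0+\sum_{m=2}^Mp_{km}\,\mathcal{E}\!\left(\frac{\lambda_{km}}{s_k(t)}\right),\qquad
s_k(t)=1+\sum_{l=1}^d\left[a_{kl}\cos\frac{2\pi lt}{T}+b_{kl}\sin\frac{2\pi lt}{T}\right].$$
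Here $\mathcal{E}(\lambda)$ is the exponential law with rate $\lambda$, and $(p_{k1},\dots,p_{kM})$ is a probability vector. The parameter is $\theta=(\Q,\mathbf{p},\boldsymbol{\Lambda},\boldsymbol{\beta})$, where $\mathbf{p}=(p_{km})$, $\boldsymbol{\Lambda}=(\lambda_{km})$, and the row $\beta_k$ of $\boldsymbol{\beta}$ lists the $a_{kl}$ and $b_{kl}$. The $\mu$-density of $\nu_{k,t}$ is
$$f^\theta_{k,t}(y)=p_{k1}\mathbf{1}_{y=0}+\sum_{m=2}^Mp_{km}\frac{\lambda_{km}}{s_k(t)}e^{-\lambda_{km}y/s_k(t)}\mathbf{1}_{y>0}.$$
We abbreviate $(y_i,\dots,y_j)$ to $y_i^j$. The likelihood, that is the density of $Y_1^n$ with respect to $\mu^{\otimes n}$, is
\begin{equation}\label{lik}
L_{n,\xi}(\theta;y_1^n)=\sum_{x_1^n\in\X^n}\xi(x_1)\prod_{t=1}^{n-1}\Q(x_t,x_{t+1})\prod_{t=1}^nf^\theta_{x_t,t}(y_t).
\end{equation}
The law of $(Y_t)_{t\geq1}$ is written $\Pb^{\theta,\xi}$, or $\Pb^\theta$ when $\xi$ is the stationary distribution $\xi^\theta$ of $\Q$.

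\subsection{Consistency of the maximum likelihood estimator}

The parameter ranges over a compact set $\Theta$ in the affine space where the rows of $\Q$ and $\mathbf{p}$ sum to $1$. The true parameter $\theta^*$ is an interior point of $\Theta$, and a star marks every object attached to it. The estimator $\hat\theta_{n,\xi}$ is any maximizer of $L_{n,\xi}(\,\cdot\,;Y_1^n)$ over $\Theta$.

The labels of the hidden states cannot be observed. We call $\theta\in\Theta$ a \emph{relabelling} of $\theta^*$ if there is a $T$-periodic sequence $(\tau_t)_{t\geq1}$ of permutations of $\X$ such that, for all $k$, $l$ and $t$,
\begin{equation}\label{relab}
\nu_{k,t}=\nu^*_{\tau_t(k),t},\qquad \Q(k,l)=\Q^*\big(\tau_t(k),\tau_{t+1}(l)\big).
\end{equation}
Let $\Theta^*$ be the set of relabellings. A relabelling is \emph{ordinary} if it is obtained from $(\Q^*,\mathbf{p}^*,\boldsymbol{\Lambda}^*,\boldsymbol{\beta}^*)$ by a single permutation of the states and a reordering of the exponential components within each state.

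\begin{thm}\label{main}
Suppose that (A1)--(A8) hold. For every initial distribution $\xi$, the MLE converges to $\theta^*$ up to relabelling:
$$\dist\big(\hat\theta_{n,\xi},\Theta^*\big)\longrightarrow0\qquad\Pb^{\theta^*}\text{-almost surely.}$$
Moreover, when $T>2dK$, every relabelling is ordinary.
\end{thm}

The assumptions are those of \citet{touron2017}, and are recalled in Sections \ref{ident} and \ref{cons}. That paper writes the conclusion as $\hat\theta_{n,\xi}\to\theta^*$, with the proviso that the states are identified up to permutation. The proviso is made precise in the form \eqref{relab} in \citet[Theorems 1 and 2]{touron2018}. Nothing is lost by this formulation, because $\Theta^*$ turns out to be exactly $\{\theta\in\Theta:\Pb^\theta=\Pb^{\theta^*}\}$. In particular, whenever $\theta^*$ is the only point of $\Theta$ with its law, Theorem \ref{main} gives $\hat\theta_{n,\xi}\to\theta^*$ literally, whatever the values of $T$, $d$ and $K$.

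\subsubsection{Identifiability}\label{ident}

The first four assumptions concern $\theta^*$ alone.
\begin{enumerate}
\item[(A1)] $\Q^*$ is irreducible, and the true chain starts from its stationary distribution $\xi^*$.
\item[(A2)] $\det\Q^*\neq0$.
\item[(A3)] In each state $k$ we have $\lambda^*_{k2}<\dots<\lambda^*_{kM}$. At each time $t$, the laws $\nu^*_{1,t},\dots,\nu^*_{K,t}$ are linearly independent.
\item[(A4)] $p^*_{km}>0$ whenever $m\geq2$.
\end{enumerate}

\begin{lem}\label{lem-ident}
If $\theta\in\Theta$ and $\Pb^\theta=\Pb^{\theta^*}$, then $\theta\in\Theta^*$.
\end{lem}

\begin{proof}
For a Borel set $B\subset\Y$, let $\nu_t(B)$ be the column vector $(\nu_{k,t}(B))_{k\in\X}$ and let $D_t(B)=\diag(\nu_t(B))$. By (A3), the vectors $\nu_t^*(B)$ span $\mathbb{R}^K$ as $B$ varies. Fix $t\geq2$. Summing over $X_{t-1}$, $X_t$ and $X_{t+1}$ gives
$$\Pb^\theta(Y_{t-1}\in A,\,Y_t\in B,\,Y_{t+1}\in C)=\nu_{t-1}(A)^\intercal\diag(\xi^\theta)\,\Q\,D_t(B)\,\Q\,\nu_{t+1}(C).$$
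Choose $A_1,\dots,A_K$ such that the $\nu^*_{t-1}(A_i)$ form a basis, and let $F$ be the matrix with rows $\nu_{t-1}(A_i)^\intercal\diag(\xi^\theta)\Q$. Its counterpart $F^*$ is invertible by (A1) and (A2). With $S_t=(F^*)^{-1}F$, the equality of the two laws yields, for all $B$ and $C$,
\begin{equation}\label{three}
S_t\,D_t(B)\,\Q\,\nu_{t+1}(C)=D_t^*(B)\,\Q^*\nu^*_{t+1}(C).
\end{equation}
For $B=\Y$ this reads
\begin{equation}\label{two}
S_t\,\Q\,\nu_{t+1}(C)=\Q^*\nu^*_{t+1}(C).
\end{equation}
As $C$ varies, the right-hand side of \eqref{two} spans $\mathbb{R}^K$. Hence $S_t$ is invertible and the vectors $\Q\nu_{t+1}(C)$ span $\mathbb{R}^K$. Taking $C=\Y$ shows that the rows of $S_t$ sum to $1$. Inserting \eqref{two} in the right-hand side of \eqref{three}, we obtain
$$S_t\,D_t(B)=D^*_t(B)\,S_t\qquad\text{for all }B.$$
Entry by entry, this says that $S_t(i,k)\neq0$ implies $\nu_{k,t}=\nu^*_{i,t}$. The laws $\nu^*_{i,t}$ are distinct, so each column of $S_t$ has at most one nonzero entry. Being invertible with row sums $1$, $S_t$ is a permutation matrix.

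Define $\tau_t$ by $S_t(\tau_t(k),k)=1$. Then $\nu_{k,t}=\nu^*_{\tau_t(k),t}$, or in vector form $\nu_t^*=S_t\nu_t$. This relation determines $\tau_t$, which is therefore $T$-periodic and extends to $t=1$. Finally, substituting $\nu^*_{t+1}=S_{t+1}\nu_{t+1}$ in \eqref{two} gives $S_t\Q=\Q^*S_{t+1}$, which is the second half of \eqref{relab}.
\end{proof}

The next lemma proves the last sentence of Theorem \ref{main}. It recovers the scale and then the mixture much as \citet{touron2017} does, and adds a pigeonhole step to align the labels.

\begin{lem}\label{lem-ord}
A relabelling is ordinary if $T>2dK$, or if $T>2d$ and $\tau_t$ does not depend on $t$.
\end{lem}

\begin{proof}
Fix $k$. In both cases, some state $i$ satisfies $\tau_t(k)=i$ for more than $2d$ times $t\in\{1,\dots,T\}$. The means of $\nu_{k,t}$ and $\nu^*_{i,t}$ have the form $c\,s_k(t)$ and $c^*s_i^*(t)$, with $c^*>0$ by (A4). These trigonometric polynomials have degree at most $d$ and agree at more than $2d$ points of a period, so they have the same coefficients. The constant terms give $c=c^*$, and then $\beta_k=\beta^*_i$. Comparing the masses of $(u\,s_k(t),\infty)$ at one of these times gives
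$$\sum_{m=2}^Mp_{km}e^{-\lambda_{km}u}=\sum_{m=2}^Mp^*_{im}e^{-\lambda^*_{im}u},\qquad u\geq0.$$
Exponentials with distinct rates are linearly independent, and the right-hand side has $M-1$ distinct rates with positive weights. The two sums therefore have the same terms up to order, and $p_{k1}=p^*_{i1}$. It follows that $\nu_{k,t}=\nu^*_{i,t}$, and hence $\tau_t(k)=i$, for every $t$. By \eqref{relab}, this constant permutation also carries $\Q^*$ to $\Q$.
\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item The converse of Lemma \ref{lem-ident} holds. If $\theta\in\Theta^*$ and $(X_t)$ is stationary under $\theta$, then $\tau_t(X_t)$ is a hidden chain for $(Y_t)$ with transition matrix $\Q^*$ and emission laws $\nu^*_{k,t}$. It has the same distribution at times $1$ and $T+1$. This distribution is invariant for $(\Q^*)^T$, the $T$-th power of a matrix that is positive by (A5) below, so it equals $\xi^*$. Thus $\Pb^\theta=\Pb^{\theta^*}$.
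\item By \eqref{relab}, row $k$ of $\Q$ is a rearrangement of row $\tau_t(k)$ of $\Q^*$ for every $t$. In the generic case where no row of $\Q^*$ is a rearrangement of another, $\tau_t$ is therefore constant, and $T>2d$ is enough for all relabellings to be ordinary.
\end{itemize}

\subsubsection{Strong consistency}\label{cons}

The remaining assumptions ask for positive constants such that, for all $\theta\in\Theta$ and all indices,
\begin{enumerate}
\item[(A5)] $\Q(k,l)\geq\delta$;
\item[(A6)] $\sum_kp_{k1}\geq\bar p_{\min}$;
\item[(A7)] $\lambda_{\min}\leq\lambda_{km}\leq\lambda_{\max}$;
\item[(A8)] $\sigma_{\min}\leq s_k(t)\leq\sigma_{\max}$.
\end{enumerate}

\paragraph{Comments} By (A5), $\xi^\theta$ is unique, its entries are at least $\delta$, and every row of $\Q^j$ tends to $\xi^\theta$ as $j\to\infty$. By (A7) and (A8), $f^\theta_{k,t}(y)$ is continuous in $\theta$ and is bounded by the $\mu$-integrable function
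$$h(y)=\mathbf{1}_{y=0}+\frac{\lambda_{\max}}{\sigma_{\min}}e^{-\lambda_{\min}y/\sigma_{\max}}.$$
Assumption (A6) will not be used.

\medskip
Let $G_n(\theta;y_1^n)$ be the sum \eqref{lik} with the factor $\xi(x_1)$ deleted. It is continuous in $\theta$ and at most $K\prod_th(y_t)$, and for every $\xi$,
\begin{equation}\label{compare}
L_{n,\xi}(\theta;\cdot)\leq G_n(\theta;\cdot)\leq\delta^{-1}L_{n,\xi^\theta}(\theta;\cdot).
\end{equation}
For a nonempty set $U\subset\Theta$, define the \emph{affinity}
$$H_n(U)=\int_{\Y^n}\sqrt{G_n(\theta^*;y)\,\sup_{\theta\in U}G_n(\theta;y)}\;\mu^{\otimes n}(dy)<\infty.$$
The supremum is measurable, since it can be restricted to a countable dense subset of $U$.

Suppose that $T$ divides $n$, so that $f^\theta_{k,n+t}=f^\theta_{k,t}$. Bounding the single factor $\Q(x_n,x_{n+1})$ by $1$ splits the sum that defines $G_{n+m}$:
$$G_{n+m}(\theta;y_1^{n+m})\leq G_n(\theta;y_1^n)\,G_m(\theta;y_{n+1}^{n+m}).$$
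Taking suprema and square roots and then integrating, we obtain the key inequality
\begin{equation}\label{submult}
H_{n+m}(U)\leq H_n(U)\,H_m(U)\qquad\text{whenever $T$ divides $n$.}
\end{equation}

\begin{lem}\label{lem-decay}
If $\theta\in\Theta$ and $\Pb^\theta\neq\Pb^{\theta^*}$, then $\theta$ has an open neighbourhood $U$ in $\Theta$ such that $H_n(U)$ tends to $0$ geometrically.
\end{lem}

\begin{proof}
Since the laws differ, there are a multiple $\ell$ of $T$ and a Borel set $B\subset\Y^\ell$ for which $a=\Pb^\theta(Y_1^\ell\in B)$ differs from $a^*=\Pb^{\theta^*}(Y_1^\ell\in B)$. Let $I_j$ be the indicator of $\{Y_{(j-1)\ell+1}^{j\ell}\in B\}$. Under $\Pb^\theta$ the sequence $(I_j)$ is stationary with mean $a$, and for $j\geq2$,
$$\mathbb{E}^\theta\big[I_j\mid X_1^\ell,Y_1^\ell\big]=\sum_{k\in\X}\Q^{(j-2)\ell+1}(X_\ell,k)\;\Pb^{\theta,\delta_k}(Y_1^\ell\in B)\xrightarrow[j\to\infty]{}a.$$
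Thus $\mathrm{Cov}(I_1,I_j)\to0$, so the variance of $\bar I_J=(I_1+\dots+I_J)/J$ tends to $0$. The same holds under $\Pb^{\theta^*}$, with mean $a^*$. Let $E_J\subset\Y^{J\ell}$ be the event $|\bar I_J-a^*|<|a-a^*|/2$. By Chebyshev's inequality, both $\Pb^\theta(E_J)$ and $\Pb^{\theta^*}(E_J^c)$ tend to $0$. Using \eqref{compare}, and the Cauchy--Schwarz inequality on $E_J$ and on its complement, we get
$$\delta\,H_{J\ell}(\{\theta\})\leq\sqrt{\Pb^\theta(E_J)}+\sqrt{\Pb^{\theta^*}(E_J^c)}\xrightarrow[J\to\infty]{}0.$$

Fix $N=J\ell$ with $H_N(\{\theta\})<1$. By continuity and dominated convergence, $H_N(U)<1$ for a small enough open ball $U$ of $\Theta$ centred at $\theta$. Then \eqref{submult} gives $H_{qN+r}(U)\leq H_N(U)^qH_r(U)$ for all $q\geq0$ and $1\leq r\leq N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\varepsilon>0$. By Lemma \ref{lem-ident}, every point of the compact set $\{\theta\in\Theta:\dist(\theta,\Theta^*)\geq\varepsilon\}$ satisfies $\Pb^\theta\neq\Pb^{\theta^*}$. This set is therefore covered by finitely many of the neighbourhoods given by Lemma \ref{lem-decay}. Let $U$ be one of them. If $\hat\theta_{n,\xi}\in U$, then $Y_1^n$ belongs to
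$$A_n=\Big\{y\in\Y^n:L_{n,\xi}(\theta^*;y)\leq\sup_{\theta\in U}L_{n,\xi}(\theta;y)\Big\}.$$
On $A_n$, the left-hand side of this inequality is at most the geometric mean of the two sides. Together with \eqref{compare}, this gives
\begin{equation}\label{bound}
\Pb^{\theta^*,\xi}(Y_1^n\in A_n)=\int_{A_n}L_{n,\xi}(\theta^*;y)\,\mu^{\otimes n}(dy)\leq H_n(U).
\end{equation}
These bounds are summable. By the Borel--Cantelli lemma, $\Pb^{\theta^*,\xi}$-almost surely the estimator visits each set of the cover finitely often, so that $\dist(\hat\theta_{n,\xi},\Theta^*)<\varepsilon$ for large $n$. Taking $\varepsilon=1,1/2,1/3,\dots$ proves almost sure convergence under $\Pb^{\theta^*,\xi}$.

It remains to see that the null sets of $\Pb^{\theta^*,\xi}$ do not depend on $\xi$. As $\theta^*$ is an interior point, all the weights $p^*_{km}$ are positive. Hence, for every $\xi$, the pair $(Y_1,X_2)$ has the everywhere positive density $(y,l)\mapsto\sum_k\xi(k)f^{\theta^*}_{k,1}(y)\Q^*(k,l)$. Given this pair, the law of $(Y_t)_{t\geq2}$ does not depend on $\xi$. So $\Pb^{\theta^*,\xi}$ and $\Pb^{\theta^*}$ are equivalent, and the convergence holds $\Pb^{\theta^*}$-almost surely. The last assertion of the theorem is contained in Lemma \ref{lem-ord}.
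\end{proof}

\paragraph{Remarks}
\begin{itemize}
\item The proof gives more than consistency. By \eqref{bound}, for each $\varepsilon>0$, the $\Pb^{\theta^*,\xi}$-probability that $\dist(\hat\theta_{n,\xi},\Theta^*)\geq\varepsilon$ decays geometrically in $n$.
\item The theorem also holds if ``interior'' is understood relative to the set of admissible parameters, so that some $p^*_{k1}$ may vanish. On $\{Y_1>0\}$ the last step is unchanged, by (A4). On $\{Y_1=0\}$, let $\theta_n$ be $\theta^*$ with each row $p^*_k$ replaced by $(1-\frac1n)p^*_k+(\frac1n,0,\dots,0)$. For large $n$ it lies in $\Theta$. From $f^{\theta_n}_{k,1}(0)\geq\frac1n$, $f^{\theta_n}_{k,t}\geq(1-\frac1n)f^{\theta^*}_{k,t}$ and (A5), we get $L_{n,\xi^*}(\theta^*;y)\leq(en/\delta)L_{n,\xi}(\theta_n;y)$ when $y_1=0$. The argument for \eqref{bound} then bounds $\Pb^{\theta^*}(Y_1=0,\,\hat\theta_{n,\xi}\in U)$ by $\sqrt{en/\delta}\,H_n(U)$, which is still summable.
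\end{itemize}

\section{Application to the rainfall generator}\label{appli}

\subsection{Daily data}

The generator fitted in \citet{touron2017} has $T=365$, $K=4$ and $d=2$, so that $2dK=16<T$. For these values, Theorem \ref{main} says that the transition matrix, the weights, the rates and the seasonal coefficients of the model of Section \ref{model} all converge, up to one permutation of the states and the order of the mixture components.

\subsection{Short periods}

For any $K\geq2$ and $d\geq1$, the condition $T>2dK$ in the last sentence of Theorem \ref{main} cannot be relaxed to $T\geq2dK$. Take $T=2dK$ and $M=2$, and count the states modulo $K$. Define two parameters $\theta^+$ and $\theta^-$ by $p_{k1}=p_{k2}=\frac12$, $\lambda_{k2}=1$ and
$$s_k^\pm(t)=1+\frac12\cos\Big(1+\frac{\pi(2k\pm t)}{K}\Big),\qquad
\Q^-(k,l)=\frac12\mathbf{1}_{k=l}+\frac1{2K},\qquad\Q^+(k,l)=\Q^-(k,l+1).$$
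These scales have the required form because $\pi/K=2\pi d/T$. For a given sign and a given $t$ they are pairwise distinct, since neither the sum nor the difference of two of the $K$ angles is a multiple of $2\pi$. The emission laws are thus linearly independent. Both matrices are positive and invertible. If $\Theta$ is the union of two small closed balls centred at $\theta^+$ and $\theta^-$, then (A1)--(A8) hold with either point as the true parameter.

Now $s^+_k(t)=s^-_{k+t}(t)$ and $\Q^+(k,l)=\Q^-(k+t,l+t+1)$. So \eqref{relab} holds with $\tau_t(k)=k+t$, and $\Pb^{\theta^+}=\Pb^{\theta^-}$. However, $\Q^+$ has trace $\frac12$ and $\Q^-$ has trace $\frac{K+1}2$, so no single permutation relates them. No estimator can then be consistent at both points up to ordinary relabelling. This is why time-dependent permutations have to be allowed in a theorem that covers every period.

\section{Conclusion and future work}\label{concl}

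The consistency of the MLE in the seasonal rainfall model rests on two short computations. The identity $S_tD_t(B)=D_t^*(B)S_t$ identifies the states, and the inequality $H_{n+m}\leq H_nH_m$ turns a weak law of large numbers into a geometric bound that is uniform over a neighbourhood. Two directions may be worth pursuing.
\begin{itemize}
\item Outside Lemma \ref{lem-ord}, the proof uses only that the emission densities are periodic, continuous in $\theta$, dominated by an integrable function, and positive and linearly independent at $\theta^*$. Other rainfall distributions can be treated by checking these properties.
\item The neighbourhoods in Lemma \ref{lem-decay} come from dominated convergence, so the geometric rate is not explicit. Quantifying this step would be a starting point for finite-sample error bounds.
\end{itemize}

\end{document}
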